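\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\sbar}{\overline{s}}
\newcommand{\kbar}{\overline{k}}
\newcommand{\chat}{\hat{c}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbb{I}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Service Rate Control For Jobs with Decaying Value\\ and Unknown Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jobs that lose value over time must often be served without a reliable model of future demand. We ask how much this ignorance costs a single server whose rate is controlled, when the objective is the expected sum of lost value, holding cost and effort cost. Arrivals are arbitrary but do not react to the server. We first let values decay at a common linear rate throughout the sojourn, with exponential preemptive service, a convex effort cost, and arbitrary initial values revealed on arrival. We give a randomized online policy whose cost, over every horizon, is at most $e/(e-1)\approx 1.58$ times that of a prophet who knows all arrivals \emph{and} all of the service randomness. The constant is optimal even if only one of the two is hidden from the controller. The result includes the classical rate-controlled queue with linear holding cost. We then add arrivals to the discrete-time model of Master and Bambos, where jobs start from a common value and decay only during service. A stationary randomized policy, non-decreasing in the backlog, is within a factor of 6 of the best policy that knows the arrivals, for all non-decreasing rewards and effort costs and all concave holding costs. For a general non-decreasing holding cost $h$, a constant factor that is uniform in the other parameters exists if and only if $h(2b)\le Ch(b)$ for some $C$ and all $b$.
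\end{abstract}

\section{Introduction\label{sec:intro}}
In many service systems, unfinished work loses value and nobody knows how much more work is coming. Hospitals are one example. Delayed care is less effective \cite{McQuillan}, yet extra staff must be committed before it is clear whether a surge of patients will last.

Communication systems face the same difficulty. A wireless transmitter can spend power to deliver a packet before it goes stale, but traffic is bursty and non-stationary \cite{Kumar}. A seller of perishable goods likewise has to choose a sales effort before future deliveries are known. In each case, working slowly is cheap if a quiet period follows and expensive if it does not.

The theory of service rate control mostly assumes that the law of the arrivals is given. Optimal policies are monotone in the backlog for Poisson arrivals \cite{Stidham,George} and, with convex holding costs, for Markov-modulated arrivals \cite{Kumar}. The latter study also tests simple heuristics and finds that none does well in all regimes. Decaying values have been studied in scheduling \cite{Dalal,MCB}, and Master and Bambos \cite{MB} brought them into rate control. They proved monotonicity results for a fixed batch of identical jobs, and proposed job-dependent rewards, job-dependent initial values and, above all, arrivals as extensions.

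In this paper we allow arbitrary arrivals and tell the controller nothing about them. We prove two results.

The first concerns exponential service and jobs whose values, initially arbitrary, decay at a common linear rate until completion or ejection. For any convex effort cost, an explicit online policy pays at most $e/(e-1)$ times the cost of a prophet who sees the entire future, including the service randomness (Theorem~\ref{thm:prophet}). No smaller constant is possible (Theorem~\ref{thm:tight}). One policy is therefore within about $58\%$ of optimal for every exogenous arrival process, every horizon and every discount rate. The key step is that shifting each service opportunity in time, by an amount proportional to its price, does not change the law of the opportunities. This lets an online controller imitate a solution computed in hindsight.

The second result concerns the model of \cite{MB}, in which decay occurs only during service and may have any shape. A stationary policy that is monotone in the backlog stays within a constant factor of any policy that knows the arrivals, provided that doubling the backlog multiplies the holding cost by a bounded factor (Theorem~\ref{thm:service}). The factor is 6 for linear or concave holding costs. The doubling condition is necessary (Theorem~\ref{thm:doubling}). We do not claim that 6 is optimal, or that the exactly optimal policy is monotone.

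The closest earlier work is on online speed scaling, where service is deterministic, job sizes are known and jobs do not expire. For flow time plus energy with arbitrary power functions, Bansal, Chan and Pruhs \cite{BCP} obtained the ratio 3, and this was improved to 2 in \cite{AWT,ALW}. The lower bounds of 2 given in \cite{AWT,ALW} do not cover randomized policies with memory in our model. From these papers we borrow, for Theorem~\ref{thm:service}, the ideas of balancing effort against holding cost and of pricing excess backlog in a potential function. Ejection requires a new potential. When Poisson arrival rates are known, static speeds already give constant ratios for polynomial power functions \cite{ALW,Khanna}. The randomization in Theorem~\ref{thm:prophet} comes from ski rental \cite{KMMO} and its extension to TCP acknowledgement \cite{KKR}. Rent-or-buy trade-offs in queues appear in \cite{BBCD}.

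A constant bound against a prophet is not automatic. Prophet inequalities for cost minimization can have infinite ratios \cite{Livanos}. Under a hard limit on the rate of diverted jobs, knowledge of the future improves heavy-traffic queue lengths by an unbounded factor \cite{Spencer}. The stationary prophet inequality of \cite{Kessel} has a constant ratio, but it concerns reward maximization with Poisson arrivals on both sides. We know of no earlier tight guarantee for a rate-controlled queue with random service and arbitrary arrivals.

Sec.~\ref{sec:model} defines the models and benchmarks, and Sec.~\ref{sec:examples} gives two motivating examples. Sec.~\ref{sec:prophet} proves the prophet inequality, and Sec.~\ref{sec:service} treats decay during service. Open problems and conclusions follow in Secs.~\ref{sec:future} and~\ref{sec:conclusion}.

\section{System Models and Benchmarks\label{sec:model}}
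An \emph{input} lists the jobs, their arrival times and their values. It is fixed in advance and has finitely many arrivals in any bounded interval. Random inputs that are independent of the service noise and of the controller's coin flips are covered by conditioning.

An \emph{online} policy learns about a job when it arrives. A \emph{clairvoyant} policy knows the whole input from the start. Both may randomize, and neither sees future service outcomes. An online policy is \emph{$M$-competitive} if, on every finite input, its expected total cost is at most $M$ times that of every clairvoyant policy.

To make ratios meaningful, we charge for lost value rather than credit the value received. On a finite input this changes the total cost by a constant that does not depend on the policy.

\subsection{Decay Throughout the Sojourn\label{sec:modelA}}
Time is continuous. Job $j$ arrives at time $a_j\ge0$ with value $V_j\in(0,\infty]$. It loses value at unit rate, and it is ejected at time $\delta_j=a_j+V_j$ if it is still present. The controller chooses a job and a rate $s_t\in[0,\sbar]$, and the chosen job completes with intensity $s_t$. Preemption is free. The effort cost $c:[0,\sbar]\to[0,\infty)$ is continuous, convex and non-decreasing, with $c(0)=0$. If $b_t$ jobs are present at time $t$, the cost of a policy $\pi$ up to time $T$ is
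\begin{equation*}
\Jcal_T(\pi)=\E\int_0^T\big(b_t+c(s_t)\big)\,dt .
\end{equation*}
An additional linear holding cost changes only the coefficient of $b_t$, so it can be absorbed by rescaling $c$. When every $V_j$ is infinite, this is the classical rate-controlled queue with linear holding cost.

We generate the service noise by a Poisson process $\Ncal$ of unit intensity on $[0,\infty)\times[0,\sbar)$. The rate $s_t$ is predictable, and a point $(t,w)\in\Ncal$ completes the job in service if $w<s_t$. The \emph{price} of the point is $p(w)$, the right derivative of $c$ at $w$. Since $c(s)=\int_0^s p(w)\,dw$, the compensation formula gives
\begin{equation}
\E\int_0^T c(s_t)\,dt=\E\sum_{(t,w)\in\Ncal,\ t\le T}p(w)\Ind_{\set{w<s_t}}.
\label{eq:price}
\end{equation}

The \emph{prophet} sees the input and all of $\Ncal$. It assigns distinct points to any jobs it likes, where job $j$ may receive $(t,w)$ if $a_j\le t<\delta_j$ and $t\le T$. That job then leaves at time $t$. The prophet pays $\int_0^T b_t\,dt$ plus the prices of the assigned points. Let $\Pcal_T$ be the expectation of its minimum cost. By (\ref{eq:price}),
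\begin{equation}
\Pcal_T\le\Jcal_T(\pi^*)\quad\text{for every clairvoyant }\pi^*.
\label{eq:prophetbound}
\end{equation}

\subsection{Decay During Service\label{sec:modelB}}
This is the model of \cite{MB} with arrivals and job-dependent rewards. Time is slotted, arrivals occur at the start of a slot, and jobs are served in order. A job reaches the head-of-line (HOL) with a positive integer value $V$, the same for all jobs. In each slot the controller picks $s$ from a finite set $\Scal\subseteq[0,1]$, and the HOL job completes if $w_t\le s$, where the $w_t$ are IID uniform on $[0,1]$. Otherwise its value $v$ drops by one, and at zero it is ejected. The state is $(b,v)$, where $b$ is the number of jobs present and $v=V$ if $b=0$.

A slot with $b\ge1$ costs $h(b)+c(s)$. Job $j$ also costs $r_j(V)-r_j(v)$ if it leaves with value $v$. The functions $h$, $c$ and $r_j$ are non-negative and non-decreasing, with $h(0)=r_j(0)=0$.

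Let $s_-=\min\Scal$ and $s_+=\max\Scal$. By randomizing between two elements of $\Scal$, the controller can realize any $s\in[s_-,s_+]$ at an expected cost given by the lower convex envelope of $c$. For upper bounds we may therefore take $\Scal=[s_-,s_+]$ and $c$ convex, piecewise linear and non-decreasing. We write $\chat(s)=c(s)-c(s_-)$.

\section{Illustrative Examples\label{sec:examples}}
Our first example shows that arrivals cannot be ignored. In the model of Sec.~\ref{sec:modelB}, take $V=2$, $\Scal=\set{0,1}$, $h(b)=b$, $r_j=0$, $c(0)=0$ and $c(1)=K$, a large integer. Without arrivals, the HOL job is removed at cost $b+K$ by completing it and at cost $2b$ by letting it expire. The optimal policy of \cite{MB} therefore uses $s=0$ whenever $b\le K$.

Now let $K$ jobs arrive in slot $0$ and one job in each of the slots $2,4,6,\dots$. That policy pays $K$ per slot. A policy that uses $s=1$ in the first $2K$ slots, and $s=0$ afterwards, eventually pays $1$ per slot. On long inputs the ratio approaches $K$.

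Our second example shows what the prophet gains from seeing the service noise. In the model of Sec.~\ref{sec:modelA}, take one job with $a_1=0$ and $V_1=\infty$, and let $c(s)=(s-1)^+$ with $\sbar>1$. A policy of finite total cost completes the job at an almost surely finite time $S$. Since $1+c(s)\ge s$, it pays at least $\E\int_0^S s_t\,dt=1$. The prophet pays at most $\min\set{X,1+Y}$, where $X$ and $Y$ are exponential with rates $1$ and $\sbar-1$. Its expected cost is at most $1-1/e+1/(\sbar-1)$. Letting $\sbar$ grow, no ratio below $e/(e-1)$ is possible against the prophet, even when the input is known.

\section{A Tight Prophet Inequality\label{sec:prophet}}
In this section we use the model of Sec.~\ref{sec:modelA}. We show that the second example is already the worst case, however many jobs arrive and even if the input is hidden. We begin with the policy.

\begin{definition}
\label{def:ledger}
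A \emph{ledger} is a multiset $L$ of times, initially empty. The operation $\mathrm{erase}(\sigma)$ deletes one copy of the largest entry that is at most $\sigma$, if there is one. The \emph{ledger policy} $\pi_L$ draws $\theta\in(0,1]$ once, with density $e^\theta/(e-1)$, and then acts as follows.
\begin{enumerate}
\item At time $a_j$ it inserts $a_j$ into $L$.
\item At time $\delta_j$ it executes $\mathrm{erase}(a_j)$, whether or not job $j$ is still present.
\item It serves a job of largest residual value at the rate
\begin{equation*}
s_t=\sup\set{w\in[0,\sbar):\theta p(w)\le t-\min L_{t-}},
\end{equation*}
with $s_t=0$ if this set or the ledger is empty.
\item At each point $(t,w)\in\Ncal$ with $w<s_t$, it executes $\mathrm{erase}(t-\theta p(w))$.
\end{enumerate}
\end{definition}

The server thus raises its marginal cost in proportion to the age of the oldest ledger entry. The controller does not need to observe $w$. Given the past and a completion at time $t$, the mark $w$ is uniform on $[0,s_t)$, so it can be sampled. If $s_t>0$ while no job is present, the controller simulates the points. We charge it $c(s_t)$ even then.

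Fix $T<\infty$ and discard the jobs that arrive after $T$. Let $A(t)$ be the number of arrivals in $[0,t]$. Until the proof of Theorem~\ref{thm:prophet}, we also condition on $\theta$. We ignore the null events on which a point has $w=s_t$, or shares its time with an arrival, a time $\delta_j$ or another point.

\begin{definition}
A \emph{token} $x$ has a firing time $t_x$, a stamp $\sigma_x\le t_x$ and a price $p_x$. Each job with $\delta_j<\infty$ gives a token
\begin{equation*}
(t_x,\sigma_x,p_x)=(\delta_j,\ a_j,\ 0),
\end{equation*}
and each point $(t,w)\in\Ncal$ gives a token
\begin{equation*}
(t_x,\sigma_x,p_x)=(t,\ t-\theta p(w),\ p(w)).
\end{equation*}
A set $I$ of tokens is \emph{matchable} if its members $x$ can be assigned to distinct jobs $j$ with $a_j\le\sigma_x$. We write $p(I)=\sum_{x\in I}p_x$ and
\begin{equation*}
C(I)=\sum_j(T-a_j)-\sum_{x\in I}(T-t_x).
\end{equation*}
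\end{definition}

By the choice of $s_t$, a point has $w<s_t$ exactly when erasing at its stamp would delete an entry. The ledger therefore evolves as if \emph{every} token executed $\mathrm{erase}(\sigma_x)$ at time $t_x$. Call a token \emph{effective} if it deletes an entry, and let $I_\theta$ be the set of effective tokens fired by time $T$. By (\ref{eq:price}), the expected effort cost is $\E\,p(I_\theta)$. The ledger also bounds the loss of value.

\begin{proposition}
\label{prop:queue}
For all $t\le T$, $b_t\le|L_t|$.
\end{proposition}
\begin{proof}
Fix $t$ with $b_t>0$, and call job $j$ live if $a_j\le t<\delta_j$. Every job present at $t$ is live. Up to time $t$, no live job is ejected, and live jobs have priority over all other jobs because their residual values are larger. Let $\tau$ be the start of the current period during which some live job is present. Each effective point in $[\tau,t]$ completes a live job. If there are $m$ such points, then
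\begin{equation*}
b_t=\#\set{j:\tau\le a_j\le t<\delta_j}-m .
\end{equation*}
By time $t$ the ledger has received $\#\set{j:\tau\le a_j\le t}$ entries that are at least $\tau$. Only a token with stamp at least $\tau$ can delete one of them. Such a token is one of the $m$ points, or comes from a job with $a_j\ge\tau$ and $\delta_j\le t$. Hence at least $b_t$ of these entries remain.
\end{proof}

The next lemma is a form of Hall's deficiency formula. It shows that the ledger runs the greedy algorithm for matching tokens to jobs.

\begin{lemma}
\label{lem:hall}
For $t\le T$ and real $\tau$, let
\begin{align*}
D_t(\tau)={}&\#\set{j:\tau\le a_j\le t}\\
&-\#\set{x:t_x\le t,\ \sigma_x\ge\tau}.
\end{align*}
Then $|L_t|=\max_\tau D_t(\tau)$.
\end{lemma}
\begin{proof}
Let $G(\tau)$ count the entries that are at least $\tau$. We prove by induction over ledger operations that
\begin{equation}
G(\tau)=\max_{\tau'\ge\tau}D(\tau')\quad\text{for all }\tau .
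\label{eq:hall}
\end{equation}
Initially both sides vanish.

Consider an arrival at time $t$. No token fired so far has stamp at least $t$, so $D(t)\ge0$ and $D(\tau')=0$ for $\tau'>t$. For $\tau\le t$, the maximum in (\ref{eq:hall}) is thus attained in $[\tau,t]$, and the arrival adds one to both sides. For $\tau>t$, both sides remain zero.

Now consider $\mathrm{erase}(\sigma)$. Nothing changes for $\tau>\sigma$. For $\tau\le\sigma$, the left side drops by one exactly when $G(\tau)>G(\sigma+)$, so it becomes $\max\set{G(\tau)-1,G(\sigma+)}$. Since $D$ drops by one on $(-\infty,\sigma]$, the right side takes the same value.
\end{proof}

\begin{proposition}
\label{prop:greedy}
The set $I_\theta$ is matchable, and
\begin{equation*}
\int_0^T|L_t|\,dt=C(I_\theta)=\min_{I\text{ matchable}}C(I).
\end{equation*}
\end{proposition}
\begin{proof}
Assigning each effective token to the job whose entry it deletes shows that $I_\theta$ is matchable. Moreover, $|L_t|=A(t)-\#\set{x\in I_\theta:t_x\le t}$, and integration gives the first equality.

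Let $I$ be matchable, and let $n(t)$ of its tokens fire by time $t$. Those of them with stamp below $\tau$ are assigned to distinct jobs with $a_j<\tau$ and $a_j\le t$. Hence $D_t(\tau)\le A(t)-n(t)$ for every $\tau$. By Lemma~\ref{lem:hall},
\begin{equation*}
\int_0^T|L_t|\,dt\le\sum_j(T-a_j)-\sum_{x\in I}(T-t_x)^+\le C(I).
\end{equation*}
\end{proof}

We now come to the main step, which compares different values of $\theta$ with each other and with the prophet. Let
\begin{equation*}
\Psi(\theta)=\E\int_0^T|L_t|\,dt
\end{equation*}
for the policy run with parameter $\theta$.

\begin{proposition}
\label{prop:shear}
The function $\Psi$ is non-negative, non-decreasing and concave on $(0,1]$. Its left derivative satisfies $\E\,p(I_\theta)\le\Psi'(\theta)$. Furthermore, $\Psi(1)\le\Pcal_T$.
\end{proposition}
\begin{proof}
The shear $(t,w)\mapsto(t-\theta p(w),w)$ is injective and preserves Lebesgue measure, and the image of $[0,\infty)\times[0,\sbar)$ contains that set. Thus the pairs (stamp, mark) of the points with non-negative stamps form a Poisson process with the same law as $\Ncal$. Tokens with negative stamps are never effective and belong to no matchable set, so they can be discarded.

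To compute expectations, we may therefore use the following construction for all $\theta$ at once. Take a copy $\Ncal'$ of $\Ncal$, and let each $(\sigma,w)\in\Ncal'$ give the token
\begin{equation*}
(t_x,\sigma_x,p_x)=(\sigma+\theta p(w),\ \sigma,\ p(w)).
\end{equation*}
The job tokens are unchanged. Now the stamps, and hence the matchable sets, do not depend on $\theta$. Writing $C_\theta$ for $C$, we have $C_\theta(I)=C_0(I)+\theta p(I)$. It follows that
\begin{equation*}
\psi(\theta)=\inf_{I\text{ matchable}}C_\theta(I)
\end{equation*}
is concave and non-decreasing. By Proposition~\ref{prop:greedy}, $\Psi(\theta)=\E\psi(\theta)$ and $0\le\psi(\theta)\le\sum_j(T-a_j)$. This proves the first claim.

For $0<\theta'<\theta$, the same proposition gives
\begin{equation*}
\psi(\theta')\le C_{\theta'}(I_\theta)=\psi(\theta)-(\theta-\theta')p(I_\theta).
\end{equation*}
Take expectations, divide by $\theta-\theta'$ and let $\theta'\uparrow\theta$. This proves the second claim.

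Finally, consider an optimal schedule of the prophet when the service noise is $\Ncal'$. Let $I$ contain the tokens of the points it uses and of the jobs it lets expire by time $T$. This set is matchable. In the prophet's cost, a job served by $(\sigma,w)$ contributes $\sigma+p(w)-a_j$, an expired job contributes $\delta_j-a_j$, and any other job contributes $T-a_j$. The sum is exactly $C_1(I)$, which is at least $\psi(1)$. Taking expectations gives $\Pcal_T\ge\Psi(1)$.
\end{proof}

\begin{theorem}
\label{thm:prophet}
In the model of Sec.~\ref{sec:modelA}, for every input and every $T<\infty$,
\begin{equation*}
\Jcal_T(\pi_L)\le\frac{e}{e-1}\,\Pcal_T .
\end{equation*}
Consequently, $\pi_L$ is within a factor $e/(e-1)$ of every clairvoyant policy in total cost, in discounted cost at every discount rate, and in long-run average cost $\limsup_{T\to\infty}\Jcal_T/T$.
\end{theorem}
\begin{proof}
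By Propositions~\ref{prop:queue} and~\ref{prop:shear}, the cost given $\theta$ is at most $\Psi(\theta)+\Psi'(\theta)$. Averaging over $\theta$,
\begin{align*}
\Jcal_T(\pi_L)&\le\frac{1}{e-1}\int_0^1e^\theta\big(\Psi(\theta)+\Psi'(\theta)\big)\,d\theta\\
&=\frac{e\Psi(1)-\Psi(0+)}{e-1}\le\frac{e}{e-1}\,\Pcal_T .
\end{align*}
The policy does not depend on $T$. By (\ref{eq:prophetbound}), $\Jcal_T(\pi_L)\le\frac{e}{e-1}\Jcal_T(\pi^*)$ for all $T$ and every clairvoyant $\pi^*$. The total and average cost bounds follow by letting $T\to\infty$. The cost discounted at rate $\alpha>0$ equals $\int_0^\infty\alpha e^{-\alpha T}\Jcal_T\,dT$, which gives the remaining bound.
\end{proof}

Sec.~\ref{sec:examples} showed that hiding only the service noise can cost a factor approaching $e/(e-1)$. Hiding only the arrivals can cost just as much.

\begin{theorem}
\label{thm:tight}
For every $M<e/(e-1)$ there is a $K$ such that, in the model of Sec.~\ref{sec:modelA} with $\sbar=2$ and $c(s)=K(s-1)^+$, no online policy is $M$-competitive.
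\end{theorem}
\begin{proof}
Let $m$ be a large integer, $n=m^3$ and $K=m^4$. In input number $T$, there are $n$ arrivals at time $0$ and one at each positive integer time up to $T$. All values are infinite. We draw $T$ from the exponential distribution with mean $K$.

Until time $T$, an online policy acts as it would on the input whose arrivals never stop. On that input, let $u(t)=\E\int_0^t(s_{t'}-1)^+\,dt'$. Then $\E b_t\ge n-1-u(t)$, so the cost on input $T$ is at least
\begin{equation*}
(n-1)T-\int_0^Tu(t)\,dt+Ku(T).
\end{equation*}
Both $\int_0^Tu(t)\,dt$ and $Ku(T)$ have mean $\int_0^\infty u(t)e^{-t/K}\,dt$. The average online cost is therefore at least $(n-1)K$.

Consider the following clairvoyant policy. If $T\le K$, it always uses rate $1$. Otherwise it uses rate $2$ until time $n$, at an effort cost of $nK$, and rate $1$ afterwards. Let $Z_t$ be the Poisson count of potential completions and let $\Lambda(t)=\E Z_t\le2t$. Counting arrivals and completions since the start of the current busy period gives, for $t\le T$,
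\begin{equation*}
b_t\le\big(n+t-\Lambda(t)\big)^++1+2\sup_{t'\le t}|Z_{t'}-\Lambda(t')| .
\end{equation*}
The first term is $n$ if $T\le K$ and $(n-t)^+$ otherwise. By Doob's inequality, the supremum has second moment at most $8t$. Clearing the jobs left at time $T$ adds at most $\E[b_T(b_T+1)]/2=O(n^2+T)$. The total cost is thus at most
\begin{equation*}
n\min\set{T,K}+O\big(n^2+T+T^{3/2}\big),
\end{equation*}
whose mean is $(1-1/e)nK+O(m^6)$. Since $nK=m^7$, the ratio of the two averages exceeds $M$ for large $m$.
\end{proof}

\section{Monotone Policies for Decay During Service\label{sec:service}}
We now turn to the model of Sec.~\ref{sec:modelB}. Ejection times now depend on earlier decisions, so they cannot be represented by fixed tokens. We use a potential function instead, which also accommodates arbitrary rewards and non-linear holding costs.

\begin{definition}
\label{def:mu}
Let $\kappa(h)\in[1,\infty]$ be the least $\kappa\ge1$ such that
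\begin{equation*}
h(x+y)\le\kappa\big(h(x)+h(y)\big)
\end{equation*}
for all non-negative integers $x$ and $y$, with $\kappa(h)=\infty$ if there is no such number. For $i\ge1$ let
\begin{equation*}
\lambda_i=\max\set{s\in[s_-,s_+]:\chat(s)\le4h(i)},
\end{equation*}
and let $\lambda_i=s_-$ for $i\le0$. For each job $j$, set $Y_j(0)=0$ and, for $1\le v\le V$,
\begin{align*}
y_j(v)&=r_j(v)-r_j(v-1)+Y_j(v-1),\\
Y_j(v)&=\min_s\set{c(s)+(1-s)y_j(v)}.
\end{align*}
Let $\nu_j(v)$ be the smallest minimizer. When job $j$ is at the HOL, the policy $\mu$ uses the rate
\begin{equation*}
\mu_j(b,v)=\max\set{\lambda_b,\ \nu_j(v)}.
\end{equation*}
\end{definition}

Here $\nu_j$ is the optimal policy of \cite{MB} for one job with no holding cost. The policy $\mu$ is stationary and non-decreasing in $b$. The constant $\kappa(h)$ equals $1$ for concave $h$, and it is finite exactly when $h(2b)\le Ch(b)$ for some $C$ and all $b$.

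Fix a finite input and a clairvoyant policy, which we call the \emph{benchmark}. Run it alongside $\mu$ with the same noise $w_t$, and mark its variables with a star. Let $H$ be the expected total holding cost, and let $U$ be the expected total of effort cost and lost value.

\begin{proposition}
\label{prop:effort}
$U\le U^*+4H$.
\end{proposition}
\begin{proof}
Suppose job $j$ is served at rate $s$ with value $v$. The expected sum of the effort cost, the value lost and the change in $Y_j$ during this slot is
\begin{equation}
c(s)+(1-s)y_j(v)-Y_j(v),
\label{eq:gap}
\end{equation}
where $Y_j$ is taken to be zero once the job has left. By telescoping, the expected effort cost plus lost value of any policy equals $\sum_jY_j(V)$ plus the expected sum of the terms (\ref{eq:gap}). These terms are non-negative, so $U^*\ge\sum_jY_j(V)$.

Under $\mu$, the term vanishes if $\nu_j(v)\ge\lambda_b$. Otherwise, since $y_j(v)\ge0$, it is at most
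\begin{equation*}
c(\lambda_b)-c(\nu_j(v))\le\chat(\lambda_b)\le4h(b).
\end{equation*}
Summing over slots proves the claim.
\end{proof}

It remains to control the excess backlog $d=b-b^*$. Let $\kbar=\sup\set{i\ge1:\lambda_i<s_+}$, with $\kbar=0$ if the set is empty.

\begin{lemma}
\label{lem:cap}
At all times, $d\le\kbar$.
\end{lemma}
\begin{proof}
Assume $\kbar<\infty$ and let $x=(b-1)V+v$. Since $x-x^*>(d-1)V$, it suffices to show that $x\le x^*+\kbar V$. This holds initially, and arrivals do not change $x-x^*$.

A failure maps $x$ to $(x-1)^+$, and a success maps it to $(V\lceil x/V\rceil-V)^+$, which is no larger. Both maps $\varphi$ are non-decreasing and satisfy $\varphi(x+V)\le\varphi(x)+V$. So the only case to check is that both systems are busy and only the benchmark succeeds. In that case $b\ge d+1$, so $\lambda_{d+1}\le\lambda_b<s^*\le s_+$ and therefore $d+1\le\kbar$. After the slot, $x-x^*=dV+v-1\le\kbar V$.
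\end{proof}

For $1\le i\le\kbar$ we have $\chat(\lambda_i)=4h(i)$. For these $i$, let $z_i$ be the right derivative of $\chat$ at $\lambda_i$, and let $z_i=0$ for all other integers $i$. By convexity, for every $s\in[s_-,s_+]$,
\begin{align}
z_i(s-\lambda_i)&\le\chat(s)-4h(i^+)&&\text{if }i\le\kbar,\label{eq:tangent}\\
z_i(s-\lambda_i)^+&\le\chat(s)&&\text{for all }i.\label{eq:tangent2}
\end{align}

The potential below measures a partly served job by its mean remaining service time. Each level $i$ of excess backlog computes this time at its own rate $\lambda_i$.

\begin{definition}
Suppose $V\ge2$. With $q_i=1-\lambda_i$ and $0^0=1$, define for $0\le u\le V$
\begin{equation*}
\rho_i(u)=\frac{\sum_{l=0}^{u-1}q_i^{\,l}}{\sum_{l=0}^{V-2}q_i^{\,l}},\qquad g_i(u)=z_i\rho_i(u).
\end{equation*}
For $0\le v,v^*\le V$, let $k=d+\Ind_{\set{v>v^*}}$ and
\begin{equation*}
\Phi(d,v,v^*)=\sum_{1\le i\le d}g_i(V)+g_k(v)-g_k(v^*).
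\end{equation*}
\end{definition}

Each $\rho_i$ is non-decreasing and concave, with $\rho_i(0)=0$ and $\rho_i(V-1)=1$. From the definition,
\begin{gather}
\frac{u}{V-1}\le\rho_i(u)\le1\quad(0\le u\le V-1),\label{eq:rho}\\
g_i(u)=g_i(1)+q_ig_i(u-1)\quad(1\le u\le V),\label{eq:rec}
\end{gather}
and $g_i(1)\ge z_i\lambda_i$. The function $\Phi$ is non-negative and non-decreasing in $v$. Substitution gives
\begin{align*}
\Phi(d,0,v^*)&=\Phi(d-1,V,v^*),\\
\Phi(d,v,0)&=\Phi(d+1,v,V).
\end{align*}
So a departure from either system can be recorded by setting its HOL value to zero and leaving $d$ unchanged. Arrivals do not change $\Phi$.

\begin{proposition}
\label{prop:drift}
Suppose $V\ge2$. Let $\gamma=(v^*-1)/(V-1)$ if the benchmark is busy. If it is idle, let $\gamma=1$ and $s^*=s_-$. Given the history and $s^*$, the expected change $\Delta$ of $\Phi$ during a slot satisfies
\begin{equation*}
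\Delta\le2\chat(s^*)-4\gamma h(d^+).
\end{equation*}
\end{proposition}
\begin{proof}
If $b=0$, then $d^+=0$ and $\Phi$ is zero before and after the slot. If $b\ge1$ and $b^*=0$, then $d=b$ and $v^*$ stays at $V$. Our rate is at least $\lambda_d$, so (\ref{eq:rec}) and (\ref{eq:tangent}) at $s=s_-$ give
\begin{equation*}
\Delta\le q_dg_d(v-1)-g_d(v)\le-z_d\lambda_d\le-4h(d).
\end{equation*}

Now suppose both systems are busy. Our rate is at least $\lambda=\lambda_{d+1}$. As $\Phi$ is non-decreasing in $v$, replacing our rate by $\lambda$ can only increase $\Delta$. Let
\begin{equation*}
F=\sum_{1\le i\le d}g_i(V),\qquad Q=g_k(v-1)-g_k(v^*-1).
\end{equation*}
By (\ref{eq:rec}), the potential before the slot is $F+q_kQ$. After the slot it is
\begin{itemize}
\item $F$ if both systems succeed,
\item $F+Q$ if both fail,
\item $F+g_{d+1}(v-1)$ if only the benchmark succeeds,
\item $F-g_d(v^*-1)$ if only $\mu$ succeeds.
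\end{itemize}
Since the two systems share $w_t$,
\begin{align*}
\Delta\le{}&\big(\lambda_k-\max\set{\lambda,s^*}\big)Q-(\lambda-s^*)^+g_d(v^*-1)\\
&+(s^*-\lambda)^+g_{d+1}(v-1).
\end{align*}
We claim that the first line on the right is at most $(s^*-\lambda_d)g_d(v^*-1)$. If $v>v^*$, this holds because $\lambda_k=\lambda$, $Q\ge0$ and $-(\lambda-s^*)^+\le s^*-\lambda_d$. If $v\le v^*$, it holds because $\lambda_k=\lambda_d\le\lambda$, $-Q\le g_d(v^*-1)$ and $\max\set{\lambda,s^*}-(\lambda-s^*)^+=s^*$.

Using Lemma~\ref{lem:cap} and (\ref{eq:tangent})--(\ref{eq:rho}), we conclude that
\begin{align*}
\Delta&\le\rho_d(v^*-1)\,z_d(s^*-\lambda_d)+z_{d+1}(s^*-\lambda_{d+1})^+\\
&\le\rho_d(v^*-1)\big(\chat(s^*)-4h(d^+)\big)+\chat(s^*)\\
&\le2\chat(s^*)-4\gamma h(d^+).
\end{align*}
\end{proof}

This bound is weak when the benchmark's job is close to ejection. We make up for those slots with the earlier slots of the same job.

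\begin{theorem}
\label{thm:service}
In the model of Sec.~\ref{sec:modelB}, if $\kappa(h)<\infty$ then $\mu$ is $(5\kappa(h)+1)$-competitive for all $\Scal$, $c$, $V$ and rewards $r_j$. In particular, $\mu$ is $6$-competitive if $h$ is concave.
\end{theorem}
\begin{proof}
We first show that
\begin{equation}
\E\sum_th(d_t^+)\le U^*.
\label{eq:excess}
\end{equation}
If $V=1$, every job takes one slot and $d_t=0$. Suppose $V\ge2$. The potential starts at zero and is non-negative, and both systems finish within a bounded number of slots. Summing Proposition~\ref{prop:drift} gives
\begin{equation*}
2\,\E\sum_t\gamma_th(d_t^+)\le\E\sum_t\chat(s_t^*)\le U^*.
\end{equation*}
Consider the consecutive slots in which the benchmark serves one job. From each of these slots to the next, only our system can lose a job, so $h(d_t^+)$ is non-increasing. The weights $\gamma_t$ form an initial segment of $1,\frac{V-2}{V-1},\dots,0$, so they decrease and have mean at least $1/2$. Chebyshev's sum inequality gives $\sum\gamma_th(d_t^+)\ge\frac12\sum h(d_t^+)$ over these slots. The same holds over the benchmark's idle slots, where $\gamma_t=1$. This proves (\ref{eq:excess}).

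Since $b\le b^*+d^+$, it follows that $H\le\kappa(h)(H^*+U^*)$. By Proposition~\ref{prop:effort},
\begin{equation*}
H+U\le5H+U^*\le(5\kappa(h)+1)(H^*+U^*).
\end{equation*}
\end{proof}

The condition on $h$ cannot be removed, even for policies with memory.

\begin{theorem}
\label{thm:doubling}
Fix $h$ and $M\ge1$ in the model of Sec.~\ref{sec:modelB}. If an $M$-competitive online policy exists for every choice of $\Scal$, $c$ and $V$, then $\kappa(h)\le(136M^2)^4$. Hence a competitive ratio depending only on $h$ is achievable if and only if $\kappa(h)<\infty$.
\end{theorem}
\begin{proof}
Fix $m\ge1$ and let $m'=m+\lceil m/4\rceil$. Take $V=4$, $\Scal=\set{0,1}$, $r_j=0$, $c(0)=0$ and $c(1)=K>16Mh(m)$. The first input has $m$ jobs in slot $0$. The second input has $m$ more jobs in slot $m$. Let $R$ count the slots among $0,\dots,m-1$ in which the online policy uses $s=1$. Its law is the same on both inputs.

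On the first input, always using $s=0$ costs at most $4mh(m)$. Hence $K\,\E R\le4Mmh(m)$, and so $\E R\le m/4$.

On the second input, at most $R+m/4$ jobs leave before slot $m$, and at most one job leaves per slot. The backlog is therefore at least $m'$ in at least
\begin{equation*}
2m-R-m/4-m'+1\ge m/2-R
\end{equation*}
slots. The online cost is thus at least $mh(m')/4$. Always using $s=1$ costs at most $2m(K+h(m))$, so $h(m')\le8M(K+h(m))$.

Letting $K\downarrow16Mh(m)$ gives $h(m')\le136M^2h(m)$ for every $m$. Since $(5/4)^4>2$, four applications give $h(2m)\le(136M^2)^4h(m)$. The bound on $\kappa(h)$ follows from $h(x+y)\le h(2\max\set{x,y})$. Theorem~\ref{thm:service} supplies the converse.
\end{proof}

\section{Future Work\label{sec:future}}
Theorem~\ref{thm:prophet} relies on all jobs losing value at the same constant rate. This is what makes the time shift of a point depend only on its price. With job-dependent rates or exponential decay, the natural shift also depends on the job being served and need not preserve the law of the noise. We do not know the best ratio against the prophet in those models.

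For decay during service, the best constant for linear holding cost remains open. So does the exact dependence on $\kappa(h)$, which our bounds place between the orders $\kappa(h)^{1/8}$ and $\kappa(h)$. Our potential also needs a common initial value $V$. Finally, wireless applications suggest letting the effort cost depend on a channel state that is correlated over time.

\section{Conclusion\label{sec:conclusion}}
We have bounded the value of knowing the future in two models of service rate control. With exponential service and a common linear decay rate, an online policy comes within a factor $e/(e-1)$ of a prophet who knows the arrivals and the service noise. Either kind of knowledge alone can be worth that factor, and the two together are worth no more.

When jobs start from a common value and decay only during service, a stationary randomized policy that is monotone in the backlog is constant-competitive for all non-decreasing rewards and effort costs, as long as the holding cost is doubling. Without that condition, no online policy has such a uniform guarantee.

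\end{document}
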